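\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defi}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\KL}[2]{D_\mathrm{KL}(#1\,\|\,#2)}
\DeclareMathOperator{\sigm}{sigm}
\DeclareMathOperator{\loss}{loss}

\title{Layer-wise training by the best latent marginal can need exponentially more data than joint training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arnold and Ollivier proposed to train the bottom layer of a deep generative model on its own, by maximizing the likelihood it would reach under the \emph{best latent marginal} (BLM). We determine how much data this takes. Consider sigmoid layers with $m$ hidden units, $2m$ visible units and polynomially bounded weights, trained on $N$ samples with $\mathrm{poly}(m)\le N\le 2^m$. The worst-case loss of test log-likelihood that no upper layer can recover is $m-\log_2N$ bits, up to $O(\log m)$. This loss occurs on data generated by a deep belief network of polynomial size. Joint maximum likelihood learns these data from polynomially many samples, while the layer selected by the BLM cannot be completed into a model noticeably better than the uniform distribution.

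The cause is a law valid for all data and all finite families of layers with finitely many hidden states. The BLM gives a typical training point the larger of two log-likelihoods: the one it would have with infinite data, and its best auto-encoder reconstruction log-likelihood minus $\log N$. The error is doubly logarithmic in the numbers of candidate layers and hidden states.
\end{abstract}

\section*{Introduction}

Deep generative models are often built in stages. A lower part, which produces the data from hidden variables, is trained first and frozen. A model of the hidden variables is fitted afterwards. This was the recipe for deep belief networks \cite{HOT,BLPL}, and it survives in systems that fit a prior to the codes of an auto-encoder \cite{VQ,LDM}. It is hard to justify, because the lower part is chosen before anything is known about the upper part.

Arnold and Ollivier \cite{AO} found a principled way to make this choice. They score a bottom layer by the likelihood it would reach under the most favorable distribution of its hidden variables, the \emph{best latent marginal} (BLM). They proved that the layer with the highest score belongs to a global optimum of the training likelihood whenever the upper layers can reproduce its BLM. They also showed that auto-encoders maximize a lower bound on this score. Finally, they argued that the inference model used to compute the score can be enlarged with little risk of overfitting, since it is discarded after training.

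This leaves open whether the selected layer is good on new data. Joint training of a network with polynomially many bounded parameters needs only polynomially many samples. We show that BLM training does not share this property, and we determine its price. For sigmoid layers with $m$ hidden units, $2m$ visible units and polynomially bounded weights, and for $\mathrm{poly}(m)\le N\le2^m$ samples, the worst-case price is $m-\log_2N$ bits per test point, up to $O(\log m)$. The price is paid inside the bottom layer, so no choice or regularization of the upper layers reduces it.

Section~\ref{sec:setting} defines the loss of a bottom layer and recalls the guarantee for joint training.

The main result is Theorem~\ref{thm:main} in Section~\ref{sec:main}. It bounds the loss for every data distribution. It also exhibits deep belief networks of polynomial size on which the selected layer is useless until the sample size reaches a prescribed exponential value, and nearly optimal a polynomial factor later.

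The proof rests on a converse to the relation with auto-encoders found in \cite{AO}. For finite families of discrete layers, Section~\ref{sec:ae} describes the BLM at every sample size as a competition between its infinite-data value and plain reconstruction. Sections~\ref{sec:rigid} and~\ref{sec:data} then construct data on which the best reconstruction is obtained by encoding noise and ignoring all the structure. Earlier work is discussed in Section~\ref{sec:related}.

Section~\ref{sec:app} extends the failure to restricted inference models and to selection on a validation set, and shows that every valid optimistic criterion overrates the same useless layer. It also proves a loss for all bi-Lipschitz Gaussian decoders with a learned noise level, when $\log N$ is small compared with the latent dimension and the test reconstruction error is not below the training error.

\section{Deep generative models and finite data}\label{sec:setting}

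\subsection{The best latent marginal}

A \emph{bottom layer} is a conditional distribution $P_\theta(\x|\h)$. Except in Section~\ref{sec:gauss}, the variable $\x$ takes finitely many values, $\h$ takes $K\ge2$ values, and $P_\theta(\x|\h)\ge e^{-L}$ for some $L$. The upper layers supply a distribution $Q$ on $\h$, and the complete model is
\[
p_{\theta,Q}(\x)=\sum_\h P_\theta(\x|\h)Q(\h).
\]
The dataset $\D=(\x_1,\dots,\x_N)$ is drawn independently from a distribution $P$. We write $\E$ for expectation under $P$, $\E_\D$ for the average over the dataset, and $H$ for entropy. Logarithms are natural unless a base is shown.

The \emph{BLM upper bound} of \cite{AO} and its infinite-data version are
\[
\U_\D(\theta)=\max_Q\E_\D\log p_{\theta,Q},
\qquad
\U(\theta)=\max_Q\E\log p_{\theta,Q}.
\]
We fix mixtures $\hat p_\theta$ and $p_\theta$ attaining these two maxima. A maximizer $\hat\theta$ of $\U_\D$ over the family of layers is a \emph{best optimistic lower layer} (BOLL). By \cite[Proposition~3]{AO}, it is what their procedure returns when inference is unrestricted.

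\begin{defi}
Let $\U^*=\max_\theta\U(\theta)$. The \emph{irrecoverable loss} of a layer is
\[
\loss(\theta)=\U^*-\U(\theta).
\]
The \emph{best reconstruction} of $\x$ is $M_\theta(\x)=\max_\h P_\theta(\x|\h)$. Put $\A(\theta)=\E\log M_\theta$ and $\A^*=\max_\theta\A(\theta)$. The \emph{critical sample size} is
\[
N_*=\exp(\A^*-\U^*).
\]
\end{defi}

Thus $\loss(\theta)$ is the loss of test log-likelihood that remains with ideal upper layers, and $\A(\theta)$ is the score of $\theta$ as the decoder of an auto-encoder with an ideal encoder.

Suppose that the data come from the model, $P=p_{\theta_0,Q_0}$. Then $\U^*=-H(P)$ and $\loss(\theta)=\min_Q\KL{P}{p_{\theta,Q}}$. Moreover $\A^*\ge-H(\x|\h)$, so $\log N_*$ is at least the mutual information $I(\x;\h)$ of the true model.

We need the classical optimality condition for mixtures \cite{Lindsay}.

\begin{lem}\label{lem:kkt}
For all $\theta$ and $\h$,
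\[
\E\,\frac{P_\theta(\x|\h)}{p_\theta(\x)}\le1,
\qquad
\E_\D\,\frac{P_\theta(\x|\h)}{\hat p_\theta(\x)}\le1 .
\]
In particular $\hat p_\theta(\x_i)\ge M_\theta(\x_i)/N$ for every $i$.
\end{lem}

\begin{proof}
Replace the optimal $Q$ by $(1-t)Q+t\delta_\h$. The derivative of the log-likelihood at $t=0$ is the displayed expectation minus $1$, and it cannot be positive. For the last claim, keep only the $i$-th term of the average.
\end{proof}

\subsection{Concentration}

We use two standard inequalities. By Hoeffding's inequality, an average of $N$ independent variables lying in an interval of length $b$ differs from its mean by more than $t$ with probability at most $2e^{-2Nt^2/b^2}$.

Next, let $Y_1,\dots,Y_N\in[0,1]$ each have conditional mean at most a constant $\bar y$ given the past. For $0<t\le1$ and $\Lambda>0$,
\begin{equation}\label{eq:chernoff}
\Pr\Big(\sum_iY_i>(1+t)N\bar y+\Lambda/t\Big)\le e^{-\Lambda}.
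\end{equation}
This follows from $e^{tY}\le1+(t+t^2)Y$ and Markov's inequality.

General results are stated for a finite family $\Theta$ of layers and a failure probability $\alpha\in(0,1)$. In them, $\Lambda$ is any number such that
\[
\Lambda\ge\log(4K|\Theta|/\alpha),
\qquad\text{and}\qquad
\varepsilon=L\sqrt{\Lambda/(2N)} .
\]

\subsection{Sigmoid layers and joint training}\label{sec:sigmoid}

Let $n=2m$. A \emph{sigmoid layer} has $\h\in\{0,1\}^m$ and $\x\in\{0,1\}^n$, so $K=2^m$. The visible units are independent given $\h$, with
\[
P_\theta(x_i=1|\h)=\sigm\Big(\sum_jw_{ij}h_j+b_i\Big).
\]
All weights and biases range over $[-n^4,n^4]$. Throughout, $m$ is larger than an absolute constant.

We can take $L=n^7$. Since $\log P_\theta(\x|\h)$ is $1$-Lipschitz in each parameter, there is a finite subfamily $\Theta$ with $\log|\Theta|=O(n^3)$ to which any layer can be \emph{rounded} while changing every $\log P_\theta(\x|\h)$ by at most $e^{-n}$. Rounding changes $\U$, $\U_\D$ and $\A$ by at most $e^{-n}$. For this subfamily we always take $\alpha=1/(4m)$ and $\Lambda=n^4$.

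A \emph{deep belief network with $T$ top units} is a sigmoid layer whose hidden variable follows a restricted Boltzmann machine (RBM),
\[
Q(\h)\propto e^{\mathbf a\cdot\h}\prod_{j=1}^T\big(1+e^{\mathbf v_j\cdot\h+d_j}\big),
\]
with parameters in the same range. This is the type of architecture tested in \cite{AO}. \emph{Joint training} maximizes $\E_\D\log p_{\theta,Q}$ over all the parameters at once.

\begin{prop}\label{prop:joint}
Let $T\le n^{180}$ and $N\ge n^{210}$. With probability at least $1-e^{-n}$, joint training returns a network whose expected log-likelihood is within $1/m$ of the best in the architecture.
\end{prop}

\begin{proof}
There are at most $n^{182}$ parameters. The function $\log p_{\theta,Q}(\x)$ is $1$-Lipschitz in each of them and lies in $[-n^7,0]$. A grid with at most $\exp(n^{184})$ points therefore approximates every model within $e^{-n}$ in log-probability. By Hoeffding's inequality, with the stated probability, training and expected log-likelihoods differ by at most $n^7\sqrt{n^{184}/N}\le n^{-6}$ on the whole grid.
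\end{proof}

\section{Layer-wise learning from finite data}

\subsection{The price of layer-wise training}\label{sec:main}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all large $m$. Let $\hat\theta$ be any BOLL among the sigmoid layers of Section~\ref{sec:sigmoid}. Each claim about training holds, for each fixed $N$, with probability at least $1-1/m$.
\begin{enumerate}
\item For every data distribution and every $N\ge m^C$,
\begin{equation}\label{eq:upper}
\loss(\hat\theta)\le\log\frac{2^m+N}{\max(N,N_*)}+1+\frac1m .
\end{equation}
\item Let $k$ be an integer with $C\log_2m\le k\le m-C\log_2m$. There is a deep belief network with at most $m^C$ top units whose distribution $P$ satisfies
\[
\U^*=-H(P)\ge-n\log2+(m-k)\log2-C\log m,
\]
and for which the following holds on data drawn from $P$.
\begin{itemize}
\item If $N\ge m^C$, joint training in this architecture returns a model $p$ with $\KL Pp\le1/m$.
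\item If $m^C\le N\le2^k$, then $\U(\hat\theta)\le-n\log2+1/m$. Whatever the upper layers, the model beats the uniform distribution by at most $1/m$.
\item If $N\ge2^km^C$, then $\loss(\hat\theta)\le1/m$.
\end{itemize}
\end{enumerate}
\end{thm}

Take $k=\lceil\log_2N\rceil$. The two parts together show that for $m^C\le N\le2^m$ the worst-case loss is
\[
m-\log_2N\pm O(\log m)\quad\text{bits}.
\]
(If this $k$ is too large for part~2, the expression is itself $O(\log m)$.) In the worst case, each doubling of the dataset buys about one bit. Taking instead $k=\lfloor m/2\rfloor$ gives one distribution that joint training learns from polynomially many samples, while the BOLL is still useless with $2^{\lfloor m/2\rfloor}$ samples.

Part~1 identifies two situations in which the loss is small. The first is $N\ge2^m$. The second is a saturated hidden layer: if the data come from the model and $I(\x;\h)\ge m\log2-r$, the loss is at most $r+2$ with polynomially many samples. The \textsc{Cmnist} experiments of \cite{AO} are close to the first situation, with at most $16$ units per hidden layer and $4000$ samples.

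The theorem does not contradict the guarantee of \cite{AO}, which concerns the training likelihood. That paper also notes that the BLM may fit the training set too closely, and observes that the upper layers can regularize it. In part~2 they cannot, because the bottom layer has already been disconnected from the structured part of the data.

Three restrictions should be kept in mind. The bottom layer is frozen, so the theorem says nothing about later fine-tuning. It concerns the BLM and the related criteria of Section~\ref{sec:app}, not every conceivable layer-wise method. And it is asymptotic: our proof takes $C=1000$, and we have not tried to reduce this value.

We prove part~1 first. Part~2 takes the following three subsections.

\subsection{A guarantee for all data}

The next bound adapts the counting argument of Cover and Ordentlich for universal portfolios \cite{CO}.

\begin{prop}\label{prop:upper}
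Let $\Theta$ be finite. With probability at least $1-\alpha$, every $\theta\in\Theta$ with $\U_\D(\theta)\ge\max_\Theta\U_\D-\gamma$ satisfies
\[
\loss(\theta)\le\log\frac{K+N}{\max(N,N_*)}+1+\frac\Lambda N+2\varepsilon+\gamma .
\]
\end{prop}

\begin{proof}
For a sequence $\vec\h=(\h_1,\dots,\h_N)$, let $t(\vec\h)$ be the number of its distinct rearrangements. These are equally likely under $Q^{\otimes N}$, so $\prod_iQ(\h_i)\le1/t(\vec\h)$ for every $Q$. Expanding the product of the mixtures gives
\[
\prod_i\frac{\hat p_\theta(\x_i)}{p_\theta(\x_i)}
\le\sum_{\vec\h}\frac1{t(\vec\h)}\prod_i\frac{P_\theta(\x_i|\h_i)}{p_\theta(\x_i)} .
\]
By independence and Lemma~\ref{lem:kkt}, the right side has expectation at most
\[
\sum_{\vec\h}\frac1{t(\vec\h)}=\binom{N+K-1}{N}\le\Big(\frac{e(K+N)}N\Big)^N .
\]
Markov's inequality gives, outside an event of probability $e^{-\Lambda}$,
\[
\U_\D(\theta)\le\E_\D\log p_\theta+\log\frac{K+N}N+1+\frac\Lambda N .
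\]
Outside a further event of probability $4e^{-\Lambda}$, the averages $\E_\D\log p_\theta$ and $\E_\D\log M_\theta$ are within $\varepsilon$ of $\U(\theta)$ and $\A(\theta)$. Take a union bound over $\Theta$.

In the other direction, $\U_\D(\theta)\ge\E_\D\log p_\theta$ by definition, and $\U_\D(\theta)\ge\E_\D\log M_\theta-\log N$ by Lemma~\ref{lem:kkt}. Hence
\[
\max_\Theta\U_\D\ge\max(\U^*,\A^*-\log N)-\varepsilon
=\U^*+\log\frac{\max(N,N_*)}N-\varepsilon .
\]
Comparing the two bounds proves the claim.
\end{proof}

Part~1 of Theorem~\ref{thm:main} follows by rounding. With $L=n^7$, $\Lambda=n^4$ and $N\ge m^{1000}$, the terms $\Lambda/N$ and $2\varepsilon$ and all rounding errors add up to less than $1/m$.

\subsection{Relation with auto-encoders}\label{sec:ae}

The BLM can explain a training point in two obvious ways. It can use the infinite-data mixture $p_\theta$, or it can put mass $1/N$ on the best code of that point. The next theorem says that it does essentially nothing else.

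\begin{thm}\label{thm:law}
Let $\Theta$ be finite, let $P$ and $N$ be arbitrary, and fix $\tau\in(0,1]$. Put
\[
f_\theta(\x)=\max\big(p_\theta(\x),\,M_\theta(\x)/N\big).
\]
With probability at least $1-\alpha$, for all $\theta\in\Theta$,
\begin{equation}\label{eq:law}
\E_\D\big|\log\hat p_\theta-\log f_\theta\big|\le\log(\Lambda+4),
\end{equation}
and
\begin{equation}\label{eq:fine}
\U_\D(\theta)\le\E_\D\log\Big(p_\theta+\frac{\Lambda M_\theta}{\tau^2N}\Big)+2\tau .
\end{equation}
\end{thm}

\begin{proof}
Fix $\theta$ and $\h$. The variables $Y_i=P_\theta(\x_i|\h)/(Nf_\theta(\x_i))$ lie in $[0,1]$, because $f_\theta\ge M_\theta/N$. They have mean at most $1/N$, by Lemma~\ref{lem:kkt} and $f_\theta\ge p_\theta$. So \eqref{eq:chernoff} with $t=1$ gives
\[
\E_\D\big[P_\theta(\x|\h)/f_\theta(\x)\big]\le\Lambda+2
\]
outside an event of probability $e^{-\Lambda}$. Take a union bound over $\theta$ and $\h$, and then average over $\h$ under the BLM. This gives $\E_\D[\hat p_\theta/f_\theta]\le\Lambda+2$.

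Since $p_\theta$ is a mixture of the $P_\theta(\cdot|\h)$, Lemma~\ref{lem:kkt} also gives
\[
\E_\D\frac{f_\theta}{\hat p_\theta}\le\E_\D\frac{p_\theta}{\hat p_\theta}+\E_\D\frac{M_\theta}{N\hat p_\theta}\le2 .
\]
Now \eqref{eq:law} follows from $e^{|u|}\le e^u+e^{-u}$ and Jensen's inequality.

For \eqref{eq:fine}, let $g=p_\theta+\Lambda M_\theta/(\tau^2N)$ and $Y_i=\Lambda P_\theta(\x_i|\h)/(\tau^2Ng(\x_i))$. These variables lie in $[0,1]$ and have mean at most $\Lambda/(\tau^2N)$. By \eqref{eq:chernoff} with $t=\tau$, we get $\E_\D[P_\theta(\x|\h)/g(\x)]\le1+2\tau$. Average over $\h$ and apply Jensen's inequality again. The total failure probability is at most $2K|\Theta|e^{-\Lambda}\le\alpha/2$.
\end{proof}

For sigmoid layers the error in \eqref{eq:law} is $O(\log m)$, although there are $2^m$ hidden states. When $\log(M_\theta/p_\theta)$ is concentrated, nearly all points make the same choice, and training changes its nature abruptly at the sample size $N_*$.

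\begin{cor}\label{cor:threshold}
Let $\Theta$ be finite. Put $\iota_\theta=\log(M_\theta/p_\theta)$ and
\[
w=\log(\Lambda+4)+\varepsilon+\max_\theta\E(\iota_\theta-\E\iota_\theta)_+ .
\]
With probability at least $1-\alpha$, for all $\theta\in\Theta$,
\[
\big|\,\U_\D(\theta)-\max\big(\U(\theta),\A(\theta)-\log N\big)\big|\le w .
\]
On this event, if $\log N<\log N_*-2w$, the BOLL is a nearly optimal auto-encoder: $\A(\hat\theta)\ge\A^*-2w$. If $\log N>\log N_*+2w$, then $\loss(\hat\theta)\le2w$.
\end{cor}

\begin{proof}
By Hoeffding's inequality, outside an event of probability $\alpha/2$, each $\E_\D\log f_\theta$ is within $\varepsilon$ of its mean $\U(\theta)+\E(\iota_\theta-\log N)_+$. The last term exceeds $(\E\iota_\theta-\log N)_+$ by an amount between $0$ and $\E(\iota_\theta-\E\iota_\theta)_+$. Since $\E\iota_\theta=\A(\theta)-\U(\theta)$, the first claim follows from \eqref{eq:law}. It implies
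\[
\max\big(\U(\hat\theta),\A(\hat\theta)-\log N\big)\ge\max(\U^*,\A^*-\log N)-2w .
\]
In the first case the right side exceeds $\U^*$, so the maximum on the left is its second term. In the second case the right side exceeds $\A^*-\log N$, so the maximum is its first term.
\end{proof}

For example, suppose that the data and all the layers factor over the same $r$ blocks, with bounded log-probabilities in each. Then $p_\theta$ factors too, and $\iota_\theta$ is a sum of independent bounded terms. The last term of $w$ is $O(\sqrt r)$, while $\log N_*$ can be of order $r$.

For part~2 of Theorem~\ref{thm:main} we need an error that tends to zero. This is available when different training points rarely compete for the same code. Write $S_\theta(\x)=\sum_\h P_\theta(\x|\h)$.

\begin{prop}\label{prop:collapse}
Let $\Theta$ be finite, $\tau\in(0,1]$ and $\rho=\tau^2/\Lambda$. Let $\bar S_\theta\ge S_\theta$ be fixed functions, and suppose that for some $\beta\le\tau^2$,
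\[
\E\,\frac{P_\theta(\x|\h)}{\bar S_\theta(\x)}\le\frac\beta N\qquad\text{for all }\theta,\h .
\]
Then with probability at least $1-\alpha$, for all $\theta\in\Theta$,
\[
\U_\D(\theta)\le\E_\D\log\frac{M_\theta+\tau\bar S_\theta}N+4\tau+\Big(\frac{2\beta}{\rho^2}+\frac\Lambda N\Big)\log\frac N\tau .
\]
\end{prop}

\begin{proof}
Fix $\theta$ and put $b_i(\h)=P_\theta(\x_i|\h)/\bar S_\theta(\x_i)$. Call $\h$ a \emph{code} of $i$ if $b_i(\h)>\rho$. Since $\sum_\h b_i(\h)\le1$, each index has at most $1/\rho$ codes. By Markov's inequality, a given $\h$ is a code of $i$ with probability at most $\beta/(N\rho)$.

Call $i$ \emph{bad} if it shares a code with an earlier index. Given the past, this has probability at most $(N/\rho)\cdot\beta/(N\rho)=\beta/\rho^2$. By \eqref{eq:chernoff}, there are at most $2N\beta/\rho^2+\Lambda$ bad indices, outside an event of probability $e^{-\Lambda}$.

Next apply \eqref{eq:chernoff} to the variables $b_i(\h)\mathbf 1_{b_i(\h)\le\rho}/\rho$. For each $\h$, outside an event of probability $e^{-\Lambda}$,
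\begin{equation}\label{eq:tiny}
\sum_{i:\,b_i(\h)\le\rho}b_i(\h)\le2\beta+\rho\Lambda\le3\tau^2 .
\end{equation}
The exceptional events have total probability at most $(K+1)|\Theta|e^{-\Lambda}\le\alpha$.

Let $F_i=\max_\h b_i(\h)+\tau$ if $i$ is not bad, and let $F_i$ be $N/\tau$ times this value if $i$ is bad. We claim that for every $\h$,
\[
\sum_ib_i(\h)/F_i\le1+4\tau .
\]
The bad indices contribute at most $\tau$ in total. Among the others, at most one has $\h$ as a code, and it contributes at most $1$. The rest contribute at most $3\tau$ by \eqref{eq:tiny}. This proves the claim.

For any $Q$, Jensen's inequality now gives
\[
\frac1N\sum_i\log\frac{N\,p_{\theta,Q}(\x_i)}{\bar S_\theta(\x_i)F_i}
\le\log\sum_\h Q(\h)\sum_i\frac{b_i(\h)}{F_i}\le4\tau .
\]
Finally, $\bar S_\theta(\x_i)F_i$ equals $M_\theta(\x_i)+\tau\bar S_\theta(\x_i)$, multiplied by $N/\tau$ when $i$ is bad.
\end{proof}

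\subsection{Perfect auto-encoders of independent bits}\label{sec:rigid}

Fix $k$ as in Theorem~\ref{thm:main}, and put
\[
\ell=m-k,\qquad\delta=n^{-3},\qquad\tau=n^{-34}.
\]
Split $\x=(\y,\z)$ with $\y\in\{0,1\}^\ell$ and $\z\in\{0,1\}^{m+k}$. Let $B$ be the distribution in which all bits are independent, the bits of $\z$ are fair, and each bit of $\y$ equals $1$ with probability $(1+\delta)/2$. Note that $2^{-n-1}\le B(\x)\le2^{-n+1}$.

An auto-encoder with $m$ hidden bits can improve on $\log B$ by at most $m\log2$ on average under $B$. It approaches this limit by copying $m$ bits of $\z$. We show that a sigmoid layer close enough to the limit must ignore $\y$. The reason is arithmetic: each code must stand for a subcube of probability $2^{-m}$, and a subcube that fixes a biased bit cannot have this probability.

The proof of the lemma begins with the symmetrization argument used for concentration functions \cite{Esseen}.

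\begin{lem}\label{lem:rigid}
Let $\pi$ be a product distribution on $\{0,1\}^n$ with full support. Let $\Delta_i$ be the log-odds of bit $i$ under $\pi$ minus its log-odds under $B$. Suppose that for some set $V$,
\[
\sum_\x\big|\pi(\x)-2^mB(\x)\mathbf 1_V(\x)\big|\le\eta:=n^{-16}.
\]
Then $|\Delta_i|\le19n^{-8}$ for every bit $i$ of $\y$.
\end{lem}

\begin{proof}
Let $Z=\log(\pi/B)-m\log2$. Outside $V$ the summand is $\pi(\x)$. On $V$ it is $\pi(\x)|1-e^{-Z}|\ge\frac12\pi(\x)\min(1,|Z|)$. Therefore
\begin{equation}\label{eq:flat}
\E_\pi\min(1,|Z|)\le2\eta .
\end{equation}
So the characteristic function $\chi$ of $Z$ under $\pi$ satisfies $|\chi(t)|\ge1-4\eta$ for $0\le t\le1$.

Up to a constant, $Z$ is a sum of independent two-valued variables with gaps $\Delta_i$. With $v_i=\pi(x_i=0)\pi(x_i=1)$,
\[
|\chi(t)|^2=\prod_i\big(1-2v_i(1-\cos t\Delta_i)\big).
\]
Taking logarithms gives $\sum_i2v_i(1-\cos t\Delta_i)\le16\eta$. Integrate over $t\in[0,1]$ and use $1-(\sin u)/u\ge\min(1,u^2)/7$:
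\begin{equation}\label{eq:dichotomy}
\sum_iv_i\min(1,\Delta_i^2)\le56\eta .
\end{equation}

Let $F=\{i:|\Delta_i|>1\}$. For $i\notin F$ we have $v_i\ge1/6$, so $|\Delta_i|\le19\sqrt\eta$. It remains to show that $F$ contains no bit of $\y$.

Let $E$ be the subcube on which each bit of $F$ takes its more probable value under $\pi$. The other value has probability at most $2v_i$, so $\pi(E)\ge1-112\eta$ by \eqref{eq:dichotomy}. Put $Z_0=-\log B(E)-m\log2$. For $\x\in E$,
\[
|Z(\x)-Z_0|\le|\log\pi(E)|+\sum_{i\notin F}|\Delta_i|\le20n\sqrt\eta ,
\]
because $\log\sigm$ is $1$-Lipschitz. By \eqref{eq:flat}, some $\x\in E$ has $|Z(\x)|\le4\eta$. Hence
\[
|Z_0|\le21n^{-7}<\delta^2 .
\]

Suppose that $E$ fixes $a$ bits of $\y$ to $1$ and $b$ bits of $\y$ to $0$, with $a+b\ge1$. Then
\[
Z_0=(|F|-m)\log2-\varphi,\qquad\varphi=a\log(1+\delta)+b\log(1-\delta).
\]
If $a\ne b$, then $|\varphi|\ge\delta-n\delta^2\ge\delta^2$. If $a=b$, then $|\varphi|=-a\log(1-\delta^2)\ge\delta^2$. In both cases $|\varphi|\le2n\delta<1/10$. So $\varphi$ is at distance at least $\delta^2$ from every integer multiple of $\log2$, which contradicts the bound on $Z_0$.
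\end{proof}

For a sigmoid layer $\theta$, define
\[
\mu_\theta=\frac{M_\theta}{KB},\qquad s_\theta=\frac{S_\theta}{KB},\qquad G_\theta=\mu_\theta+\tau\max(1,s_\theta).
\]
Then $\mu_\theta\le s_\theta$ and $\E_Bs_\theta=1$. Also $\tau\le G_\theta\le2^{n+2}$, so $|\log G_\theta|\le n$.

\begin{prop}\label{prop:disconnect}
If $\E_B\log G_\theta\ge-11\tau$, then $P_\theta(\y|\h)\le2^{-\ell}e^{1/n^2}$ for all $\y$ and all $\h$.
\end{prop}

\begin{proof}
We drop the index $\theta$ from $G$, $\mu$ and $s$. We have $\E_BG\le1+2\tau$. The elementary inequality
\begin{equation}\label{eq:sqrt}
(\sqrt u-1)^2\le u-1-\log u
\end{equation}
gives $\E_B(\sqrt G-1)^2\le13\tau$. Since $\E_B(\sqrt G+1)^2\le5$, the Cauchy--Schwarz inequality gives $\E_B|G-1|\le\sqrt{65\tau}$. As $\E_B|G-\mu|\le2\tau$, we get $\E_B|\mu-1|\le9n^{-17}$.

Assign each $\x$ to one state $\h$ attaining $M_\theta(\x)$, and let $V_\h$ be the set assigned to $\h$. Then
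\[
\frac1K\sum_\h\sum_\x\big|P_\theta(\x|\h)-KB(\x)\mathbf 1_{V_\h}(\x)\big|
=\E_B\big[|\mu-1|+s-\mu\big]\le18n^{-17}.
\]
So more than half of the states $\h$ satisfy the hypothesis of Lemma~\ref{lem:rigid} with $\pi=P_\theta(\cdot|\h)$. Call them \emph{regular}. At a regular state, $|\Delta_i(\h)|\le19n^{-8}$ for every bit $i$ of $\y$.

The upper layers could concentrate on the remaining states, so we must control those too. The function $\Delta_i(\h)$ is affine in $\h$, with coefficients $w_{ij}$. For each $j$, some two regular states differ only in coordinate $j$, because regular states are a majority. Hence $|w_{ij}|\le38n^{-8}$ for every bit $i$ of $\y$, and $|\Delta_i(\h)|\le20n^{-7}$ at every state. It follows that
\[
P_\theta(\y|\h)\le2^{-\ell}\exp(\ell\delta+20\ell n^{-7})\le2^{-\ell}e^{1/n^2}.\qedhere
\]
\end{proof}

\subsection{A deep dataset that looks like noise}\label{sec:data}

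We now prove part~2 of Theorem~\ref{thm:main}, with $C=1000$. The data will consist of one of $T=n^{180}$ fixed patterns $\y$, placed next to fair coin flips $\z$. There are few enough patterns for the top RBM to store, and too many for one sigmoid layer to tell them from noise.

\paragraph{Choice of the patterns.}
Draw $\mathbf c_1,\dots,\mathbf c_T$ independently from the $\y$-marginal of $B$. They are distinct with probability $1-o(1)$, because $2^\ell\ge m^{1000}$. Let $P^\circ$ be the law of a uniformly chosen pattern together with an independent uniform $\z$.

Consider the test functions $\log G_\theta$ and $\mathbf 1_{\mu_\theta>1/\tau}$ for $\theta\in\Theta$. For each such function $\phi$, the quantity $\E_{P^\circ}\phi$ is an average of $T$ independent variables in $[-n,n]$ with mean $\E_B\phi$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all these averages are within $\tau$ of their means. Fix distinct patterns with this property. The same sampling idea was used against discriminators in \cite{Arora}.

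\paragraph{The true network.}
In the bottom layer, let $y_i$ copy $h_i$ for $i\le\ell$, with weight $2n^2$ and bias $-n^2$. Set all other bottom parameters to zero, so that $k$ hidden units are unused.

In the top RBM we use one unit per pattern, as in \cite{LB}. Take $\mathbf a=0$ and
\[
\mathbf v_j\cdot\h+d_j=n^2\big(1-2\operatorname{dist}(\h_{1..\ell},\mathbf c_j)\big),
\]
where $\operatorname{dist}$ is the Hamming distance. This is affine in $\h$, with parameters in the allowed range. Up to a factor between $1$ and $(1+e^{-n^2})^T$, the unnormalized weight of $\h$ is $1+e^{n^2}$ if $\h_{1..\ell}$ is a pattern, and $1$ otherwise.

Let $P$ be the distribution of this network. It is within $e^{-n^2/2}$ of $P^\circ$ in total variation, and $\z$ is exactly uniform and independent of $\y$. Consequently,
\begin{gather}
|\E\phi-\E_B\phi|\le2\tau\quad\text{for every test function }\phi,\label{eq:fool}\\
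\frac{P(\x)}{KB(\x)}\le\frac4{2^kT}\ \text{ for all }\x,
\qquad
\frac{P(\x)}{KB(\x)}\ge\frac1{4\cdot2^kT}\ \text{ if $\y$ is a pattern},\label{eq:ratio}\\
\big|H(P)-(m+k)\log2-\log T\big|\le1 .\label{eq:entropy}
\end{gather}
The bound on $\U^*$ follows from \eqref{eq:entropy}. The claim about joint training is Proposition~\ref{prop:joint}.

\paragraph{Sample sizes up to $2^k$.}
Let $\theta^\circ$ be the layer in which $z_j$ copies $h_j$ for $j\le m$, with weight $2n^2$ and bias $-n^2$, while every other visible unit ignores $\h$ and has its $B$-distribution. For $\h=(z_1,\dots,z_m)$,
\begin{equation}\label{eq:copy}
P_{\theta^\circ}(\x|\h)=KB(\x)\sigm(n^2)^m .
\end{equation}
By Lemma~\ref{lem:kkt}, the layer $\theta^\circ$, and hence every BOLL, satisfies
\begin{equation}\label{eq:good}
\U_\D(\theta)\ge\E_\D\log(KB/N)-\tau .
\end{equation}
The claim for this range is therefore contained in the next proposition.

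\begin{prop}\label{prop:fail}
Let $m^C\le N\le2^k$. With probability at least $1-1/m$, every sigmoid layer satisfying \eqref{eq:good} has $\U(\theta)\le-n\log2+1/m$.
\end{prop}

\begin{proof}
Apply Proposition~\ref{prop:collapse} with $\bar S_\theta=\max(KB,S_\theta)$. By \eqref{eq:ratio},
\[
\E\,\frac{P_\theta(\x|\h)}{\bar S_\theta(\x)}\le\sum_\x P_\theta(\x|\h)\frac{P(\x)}{KB(\x)}\le\frac4{NT},
\]
so we can take $\beta=4/T$. Here $\rho=n^{-72}$ and $\log(N/\tau)\le n$. The error terms of the proposition are at most $4\tau+(8n^{-36}+n^4/N)\,n\le6\tau$. Since $M_\theta+\tau\bar S_\theta=KB\,G_\theta$, we get
\[
\U_\D(\theta)\le\E_\D\log(KB/N)+\E_\D\log G_\theta+6\tau\qquad\text{for all }\theta\in\Theta .
\]
Hoeffding's inequality also gives $|\E_\D\log G_\theta-\E\log G_\theta|\le\tau$ on $\Theta$. Both statements hold together with probability at least $1-1/m$.

Take a layer satisfying \eqref{eq:good} and round it to $\theta\in\Theta$, which costs less than $\tau$. Then $\E_\D\log G_\theta\ge-8\tau$, so $\E\log G_\theta\ge-9\tau$. By \eqref{eq:fool}, $\E_B\log G_\theta\ge-11\tau$. Proposition~\ref{prop:disconnect} now shows that for every $Q$,
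\[
p_{\theta,Q}(\y,\z)\le2^{-\ell}e^{1/n^2}\,p_{\theta,Q}(\z).
\]
Since $\z$ is uniform under $P$, we have $\E\log p_{\theta,Q}(\z)\le-(m+k)\log2$. Hence $\U(\theta)\le-n\log2+n^{-2}$. Undoing the rounding adds at most $e^{-n}$.
\end{proof}

In this range the bound \eqref{eq:upper} is attained within $1+o(1)$ nats. Indeed \eqref{eq:copy} gives $\A^*\ge\A(\theta^\circ)\ge-m\log2-1/m$. So the right side of \eqref{eq:upper} is at most $n\log2-H(P)+1+o(1)$, while the loss is at least $n\log2-H(P)-1/m$.

\paragraph{Sample sizes from $2^km^C$ on.}
For $\theta\in\Theta$ put
\[
u=\frac{p_\theta}P,\qquad r=\frac{\Lambda M_\theta}{\tau^2NP}.
\]
Since $P$ belongs to the model, $P\ge e^{-L}$. Thus $|\log u|\le L$ and $-L\le\log(u+r)\le L+1$. With probability at least $1-1/m$, for all $\theta\in\Theta$, inequality \eqref{eq:fine} holds and $\E_\D\log(u+r)$ is within $\tau$ of its mean.

Let $\theta$ be the rounding of a BOLL. The true network is a competitor, so $\U_\D(\theta)\ge\E_\D\log P-\tau$. Therefore
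\[
\E\log(u+r)\ge-4\tau .
\]

We next remove $r$. Markov's inequality under $B$ and \eqref{eq:fool} give $P(\mu_\theta>1/\tau)\le3\tau$. So outside a set of $P$-probability $4\tau$, we have $\mu_\theta\le1/\tau$ and $\y$ is a pattern. There, by \eqref{eq:ratio},
\[
r\le\frac{4\Lambda T2^k}{\tau^3N}\le\tau .
\]
It follows that $\E\log(u+\tau)\ge-4\tau-4\tau(2L+1)\ge-9L\tau$.

Since $\E u=1$, inequality \eqref{eq:sqrt} gives $\E(\sqrt{u+\tau}-1)^2\le10L\tau$, and hence $P(u<1/4)\le50L\tau$. The difference $\log(u+\tau)-\log u$ is at most $4\tau$ when $u\ge1/4$, and at most $L$ otherwise. So
\[
\U^*-\U(\theta)=-\E\log u\le9L\tau+4\tau+50L^2\tau\le60n^{-20}.
\]
Undoing the rounding gives $\loss(\hat\theta)\le1/m$. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Relation with earlier work}\label{sec:related}

The BLM is the nonparametric maximum likelihood estimator of a mixing distribution \cite{Lindsay}, and the BOLL is the estimator of Kiefer and Wolfowitz \cite{KW}. They proved its consistency for a fixed model, as a remedy for the inconsistency found by Neyman and Scott \cite{NS} when one hidden value is fitted to each observation. An auto-encoder with an ideal encoder does exactly this fitting. Corollary~\ref{cor:threshold} locates the sample size at which the remedy takes effect.

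Mattei and Frellsen \cite{MF} also use the nonparametric mixture likelihood as an upper bound for deep latent variable models. Harrison and Kontoyiannis \cite{HK} study consistency of the closely related plug-in estimator of the rate--distortion function.

The quantity $\log N$ has appeared before as a ceiling on empirical information, in variational auto-encoders \cite{HJ}, in rate--distortion estimation \cite{LHS}, and in distribution-free bounds on mutual information \cite{MS}. The risk of overfitting with a prior built from the training codes motivates the constructions of \cite{TW,NFN}. These observations correspond to the easy inequality $\hat p_\theta\ge M_\theta/N$. Theorem~\ref{thm:law} adds the matching upper bound, and Theorem~\ref{thm:main} measures the effect on the selected layer. We are not aware of earlier results of either kind.

Theis et al.\ \cite{Theis} observed experimentally that a greedily trained first RBM can limit what later layers achieve. That criterion need not select the best layer even with infinite data. The BLM criterion always does, so the loss studied here is purely statistical.

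\section{Applications}\label{sec:app}

\subsection{Restricted inference and validation}

In practice \cite{AO} works with an inference model $q(\h|\x)$ and the marginal $q_\D(\h)=\E_\D\,q(\h|\x)$. The resulting criterion, and the criterion of an auto-encoder with stochastic binary codes, are
\[
\hat\U_\D(\theta,q)=\E_\D\log p_{\theta,q_\D},
\qquad
\hat\A_\D(\theta,q)=\E_\D\log\sum_\h P_\theta(\x|\h)q(\h|\x).
\]
Let $q^\circ$ be the sigmoid encoder in which $h_j$ copies $z_j$, with weight $2n^2$ and bias $-n^2$. Its weights are tied to those of $\theta^\circ$.

\begin{cor}
Let $\D$ be drawn from the distribution of Section~\ref{sec:data}, with $m^C\le N\le2^k$. With probability at least $1-1/m$ the following holds for every set of pairs $(\theta,q)$, with $\theta$ a sigmoid layer, that contains $(\theta^\circ,q^\circ)$. Any maximizer of $\hat\U_\D$ or of $\hat\A_\D$ over the set has $\U(\theta)\le-n\log2+1/m$.
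\end{cor}

\begin{proof}
We always have $\hat\A_\D(\theta,q)-\log N\le\hat\U_\D(\theta,q)\le\U_\D(\theta)$. So either maximizer satisfies $\U_\D(\theta)\ge\hat\A_\D(\theta^\circ,q^\circ)-\log N$. By \eqref{eq:copy}, $\hat\A_\D(\theta^\circ,q^\circ)\ge\E_\D\log(KB)-ne^{-n^2}$. Thus \eqref{eq:good} holds, and Proposition~\ref{prop:fail} applies.
\end{proof}

This covers tied weights, every richer inference family that contains them, and the one-step criterion of Le Roux and Bengio \cite{LB}. It also covers selection by the validation BLM upper bound of \cite{AO}, whenever $(\theta^\circ,q^\circ)$ is among the candidates: take $\D$ to be the validation set.

It follows that enlarging the inference family can do harm, even though the generative family is unchanged. If $q(\h|\x)$ is restricted to RBM distributions that ignore $\x$, maximizing $\hat\U_\D$ is joint training, which succeeds on these data. Once the single encoder $q^\circ$ is added to the family, every maximizer is useless.

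\subsection{Other optimistic criteria}

One might hope to replace $\U_\D$ by a better upper bound on future performance. Any valid bound is subject to a similar limit. The proof uses the birthday argument of McAllester and Stratos \cite{MS}.

\begin{prop}
Fix a layer $\theta$. Let $\Phi$ be a function of $N$ samples such that, under every data distribution, $\Phi\ge\U(\theta)$ with probability at least $1-\alpha$. Then under every data distribution and for every integer $R\ge1$,
\[
\Phi\ge\A(\theta)-\log R-1
\]
with probability at least $1-\alpha-N^2/R-e^{-2R/L^2}$.
\end{prop}

\begin{proof}
Draw $R$ points from $P$, and let $P'$ be their empirical distribution. By Lemma~\ref{lem:kkt} and Hoeffding's inequality, the value of $\U(\theta)$ under $P'$ is at least $\A(\theta)-\log R-1$, outside an event of probability $e^{-2R/L^2}$.

Now draw $N$ of the $R$ points with replacement. By hypothesis, $\Phi$ is at least the value of $\U(\theta)$ under $P'$ with probability at least $1-\alpha$. The $N$ indices are distinct with probability at least $1-N^2/R$, and given this event the sample has law $P^{\otimes N}$. So the law of the sample is within $N^2/R$ of $P^{\otimes N}$ in total variation.
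\end{proof}

Apply this to the data of Section~\ref{sec:data}, with $\theta=\theta^\circ$, $R=mN^2$ and $m^C\le N\le2^{k/2}$. By \eqref{eq:entropy}, $\Phi>\U^*$ with probability at least $1-\alpha-2/m$. Every valid optimistic criterion thus rates the layer that copies noise above the true performance of the best model.

\subsection{Gaussian decoders}\label{sec:gauss}

With continuous hidden variables, a loss appears without any special construction of the data. In this subsection $m\le n$ are arbitrary, and
\[
P_{g,\sigma}(\x|\h)=\mathcal N(\x;\,g(\h),\sigma^2I_n),\qquad\h\in\mathbb R^m .
\]
Assume that for some $a>0$ and $\kappa\ge1$,
\[
a|\h-\h'|\le|g(\h)-g(\h')|\le\kappa a|\h-\h'| .
\]
Put $m'=(m-1)/\kappa^2$, and let $d(\x)$ be the distance from $\x$ to the image of $g$. The decoder $g$ may depend on the dataset in any way.

\begin{thm}\label{thm:gauss}
Let $\D$ be any dataset with $2\log N\le m'$, and let $\sigma>0$ maximize $\U_\D(g,\cdot)$ over $(0,\infty)$. Let $P$ be any distribution whose reconstruction error satisfies $\E d^2\ge r\,\E_\D d^2$, where $r>0$. Then for every $Q$,
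\[
\KL P{p_{g,\sigma,Q}}\ge\frac12\Big(\sqrt{r(n-2\log N)}-\sqrt{n-m'}\Big)_+^2 .
\]
For $r=1$, the right side is at least $(m'-2\log N)^2/(8n)$.
\end{thm}

\begin{proof}
We first bound the learned noise level. The likelihood is continuous in $\h$ and vanishes at infinity, so a finitely supported BLM $\hat Q$ exists \cite{Lindsay}. Let $\hat p$ be its mixture, and write $\langle\cdot\rangle_\x$ for expectation under its posterior given $\x$. The derivative of the log-likelihood in $\sigma$ vanishes, which gives
\[
n\sigma^2=\E_\D\big\langle|\x-g(\h)|^2\big\rangle_\x .
\]
The difference $\langle\log P_{g,\sigma}(\x|\h)\rangle_\x-\log\hat p(\x)$ is the divergence of the posterior from $\hat Q$, so it is nonnegative. The proof of Lemma~\ref{lem:kkt} applies unchanged and gives $\hat p\ge M/N$ on the dataset. Together these facts give $\langle|\x-g(\h)|^2\rangle_\x\le d(\x)^2+2\sigma^2\log N$ on the dataset. Hence
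\begin{equation}\label{eq:noise}
\E d^2\ge r\,\E_\D d^2\ge r\sigma^2(n-2\log N).
\end{equation}

Next we show that the layer generates points closer to the image than this. Fix $\h$, and let $\xi$ and $\gamma$ be standard Gaussian vectors in $\mathbb R^n$ and $\mathbb R^m$. For any $t\ge0$,
\[
d(g(\h)+\sigma\xi)^2\le\sigma^2|\xi|^2-2\sigma\sup_{|\mathbf u|\le t}\xi\cdot\big(g(\h+\mathbf u)-g(\h)\big)+\kappa^2a^2t^2 .
\]
The Sudakov--Fernique inequality \cite[Theorem~7.2.11]{Versh} states that, of two centered Gaussian processes, the one with larger mean-square increments has the larger expected supremum. Comparing with the process $a\,\gamma\cdot\mathbf u$ shows that the supremum has expectation at least $at\,\E|\gamma|$. Take $t=\sigma\E|\gamma|/(\kappa^2a)$ and use $(\E|\gamma|)^2\ge m-1$. This gives
\begin{equation}\label{eq:close}
\E_\xi\,d(g(\h)+\sigma\xi)^2\le\sigma^2(n-m').
\end{equation}

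Finally, fix $Q$. Draw $\x$ from $P$, and then draw $\h$ from the posterior of the model $(g,\sigma,Q)$. Let $P_\h$ be the law of $\x$ given $\h$, and let $J_\h=\KL{P_\h}{P_{g,\sigma}(\cdot|\h)}$. The divergence between this joint law and that of the model equals $\KL P{p_{g,\sigma,Q}}$. By the chain rule, it is at least $\E J_\h$.

Talagrand's inequality \cite{Tal} bounds the quadratic Wasserstein distance from $P_\h$ to the Gaussian $P_{g,\sigma}(\cdot|\h)$ by $\sigma\sqrt{2J_\h}$. Since $d$ is $1$-Lipschitz, \eqref{eq:close} gives
\[
(\E_{P_\h}d^2)^{1/2}\le\sigma\sqrt{n-m'}+\sigma\sqrt{2J_\h}.
\]
By Minkowski's inequality in $\h$,
\[
(\E d^2)^{1/2}\le\sigma\sqrt{n-m'}+\sigma\sqrt{2\KL P{p_{g,\sigma,Q}}} .
\]
Comparison with \eqref{eq:noise} proves the first bound. The second follows from $\sqrt u-\sqrt v\ge(u-v)/(2\sqrt n)$ for $0\le v\le u\le n$.
\end{proof}

Suppose that the data come from the model, that $m/n$ is bounded below, that $\kappa$ is bounded, and that $r=1-o(1)$. Then the BOLL has an irrecoverable loss of order $n$ at every subexponential sample size, even if $g$ is the true decoder. For linear $g$ this is the Neyman--Scott underestimation of the noise, which the BLM does not correct before $N$ is exponential in $m$.

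\section*{Conclusions}

With infinite data, the best latent marginal selects the bottom layer with the greatest potential. With finite data it also rewards giving each training point its own code, at a cost of only $\log N$. For the sigmoid layers studied here, and $\mathrm{poly}(m)\le N\le2^m$, this causes a worst-case irrecoverable loss of $m-\log_2N$ bits, up to $O(\log m)$. The loss occurs on data that joint training learns from polynomially many samples.

The same analysis shows when the criterion is safe: when the dataset is as large as the set of hidden states, or when the hidden layer is saturated with information. Outside these cases, regularizing the upper layers may come too late, and enlarging the inference model may make the selected layer worse.

Two questions remain open. We do not know whether a loss of order $m$ occurs for sigmoid networks with random dense weights. Nor do we know how much of the loss can be recovered by a limited amount of joint fine-tuning.

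\end{document}
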